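# The amount of replication needed for design-based causal inference with diverging treatment levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment with $Q$ treatment levels and one unit per level cannot separate variation among units from variation among treatments. Shi and Ding developed randomization-based inference for such experiments, with variance estimators that can exceed Neyman's bound by a non-vanishing factor. Replicating every level removes the excess but doubles the experiment. We ask how many extra units are needed before a valid confidence set can be as small as the Wald ellipsoid of an analyst who knows the variances. Optimizing over all non-sequential designs and all confidence sets, we obtain the answer with its exact constant. For one factorial effect it is asymptotically $z_{\alpha/2}\{(\kappa-1)Q/2\}^{1/2}$, where $\kappa>3$ bounds the kurtosis. For a possibly diverging number $H$ of effects it is an explicit multiple of $(HQ)^{1/2}$. Nothing is assumed about the arm means or the dependence between potential outcomes. Duplicating a random sample of the levels attains the optimum, whereas every design with fixed group sizes needs order $Q$ extra units.

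## 1. Motivation: inference with one unit per treatment level

### 1.1 Existing results

In the model of Neyman (1923), each of $N$ units has a fixed potential outcome $Y_i(q)$ under each of $Q$ treatment levels, or arms. The assignment $Z=(Z_1,\dots,Z_N)$ is random. Write $\mathcal Y$ for the table of potential outcomes, $\overline Y=(\overline Y(q))_q$ for its means, and $S=(S(q,q'))$ for its covariance matrix with divisor $N-1$. The target is $\gamma=F^\top\overline Y$ for a given $F\in\mathbb R^{Q\times H}$.

Let $\widehat Y$ collect the observed arm means. Under complete randomization with group sizes $N_q\ge1$, the estimator $\widehat\gamma=F^\top\widehat Y$ is unbiased and

$$
\operatorname{Cov}(\widehat\gamma)=F^\top\operatorname{Diag}\{S(q,q)/N_q\}F-N^{-1}F^\top SF; \tag{1}
$$

see Li and Ding (2017). The first term is Neyman's bound. Sample variances estimate it without bias when every $N_q\ge 2$.

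Shi and Ding (2022) proved Berry–Esseen bounds (BEBs) for $\widehat\gamma$ that allow $Q$ and $H$ to diverge and the group sizes to vary. Their theory includes the unreplicated design, in which $N=Q$ and every $N_q=1$. There they estimate the variance by comparing outcomes from different arms, as is done with collapsed strata in surveys (Cochran 1977) and in finely stratified experiments (Fogarty 2018). Such estimators count differences between arm means as noise, so the resulting confidence sets can be far too large. Their Remark 1 asks for an optimal estimator. Harshaw, Middleton and Sävje (2021) optimize variance bounds for general designs. In both works the design is given.

### 1.2 An open question

Put $f_q=Q\,F(q,\cdot)^\top$ and

$$
\Sigma=Q^{-1}\sum_{q=1}^Q S(q,q)f_qf_q^\top .
$$

Neyman's bound for the unreplicated design is $\Sigma/Q$. Let $c$ be the upper $\alpha$-quantile of $\chi^2_H$. An analyst who knew the variances could report

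$$
\mathcal C_{\rm or}=\{x:Q(x-\widehat\gamma)^\top\Sigma^{-1}(x-\widehat\gamma)\le c\}.
$$

A second analyst does not know the variances, but has $N=Q+m$ units and may choose the design. *How large must $m$ be for the second analyst to match the volume of $\mathcal C_{\rm or}$?*

This number is a deficiency in the sense of Hodges and Lehmann (1970), who found that ignorance of the variance costs a bounded number of observations in a single Normal sample. To our knowledge the question has not been raised for experiments with many arms. We allow the following choices.

**Definition 1 (Designs and procedures).** A design is any distribution of $Z\in[Q]^N$ that does not depend on $\mathcal Y$. It has *fixed group sizes* if $(N_1,\dots,N_Q)$ is nonrandom. A procedure is a design together with a possibly randomized confidence set $\mathcal C$ computed from $Z$ and the observed outcomes.

The design that turns out to be optimal is simple.

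**Definition 2 (Random duplication).** Draw a simple random sample $D$ of $m$ arms. Set $N_q=2$ for $q\in D$ and $N_q=1$ otherwise, and run complete randomization with these group sizes.

### 1.3 A motivating example

**Example 1 (Factorial design).** In a $2^K$ design, let $\gamma$ consist of $H$ distinct factorial effects. Then $f_q\in\{-1,1\}^H$ and $Q^{-1}\sum_qf_qf_q^\top=I_H$. With $K=10$, full replication takes $1024$ extra units. For $\alpha=0.05$ and kurtosis close to that of the Normal distribution, the asymptotic formula (2) below gives about $63$ extra units for one effect. It gives about $216$ for the ten main effects jointly.

### 1.4 Our contributions

First, we determine the minimax volume of valid confidence sets to second order, and hence the required $m$ with its exact constant. The lower bound covers all procedures in Definition 1.

Second, we show that the group sizes must be random. If they are fixed, the required $m$ is of order at least $Q$.

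Third, we construct a Wald-type set that attains the bound without knowledge of the kurtosis. The effects at stake are essentially of order $Q^{-1/2}$, so a BEB of order $N^{-1/2}$ cannot resolve them. We prove a BEB of order $N^{-1}$ on symmetric sets for slightly smoothed permutation statistics of diverging dimension.

Several of the ideas involved have a history. Partial replication is an old device in model-based design (Dykstra 1959; Cullis, Smith and Coombes 2006). Fuller (1970) randomized a survey design to make its variance estimable. Sudijono, Dobriban and Tchetgen Tchetgen (2026) study minimax designs and point estimators for two arms. Our correction to the critical value is of the type introduced by Welch (1947) and James (1954).

### 1.5 Notation

Let $[n]=\{1,\dots,n\}$, let $\|\cdot\|$ be the Euclidean or operator norm, and let $\xi_H\sim\mathcal N(0,I_H)$. Constants $C$ may change from line to line. Limits are taken as $Q\to\infty$ with $\alpha\in(0,1)$ fixed, while $H$, $F$ and $m$ may depend on $Q$. Put

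$$
\varepsilon=1/m+m/Q .
$$

## 2. The minimax amount of replication

### 2.1 Sharp bounds on the volume

**Condition 1 (Balanced coefficient matrix).** We have $Q^{-1}\sum_qf_qf_q^\top=I_H$, $\|f_q\|^2=H$ for all $q$, and $\log H=o(\log Q)$.

In Example 1 this covers all effects up to any fixed order.

**Condition 2 (No extreme potential outcomes).** The matrix $\Sigma$ is positive definite, and $\|\Sigma^{-1/2}f_q\|\,|Y_i(q)-\overline Y(q)|\le H\log Q$ for all $i,q$.

Draw an arm $q$ and two distinct units $i,j$ uniformly, and set

$$
w=\tfrac12\{Y_i(q)-Y_j(q)\}^2f_q^\top\Sigma^{-1}f_q,\qquad \kappa(\mathcal Y)=\mathbb E(w^2)/H^2 .
$$

Note that $\mathbb Ew=H$. For $H=1$, $\kappa(\mathcal Y)$ is the kurtosis of the difference between two outcomes in a random arm. In general it is a rescaled kurtosis in the sense of Mardia (1970). It is approximately $3$ for homoskedastic Normal outcomes, whatever $H$ is.

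Let $\mathcal P_\kappa$ be the set of tables with $N=Q+m$ units that satisfy Condition 2 and $\kappa(\mathcal Y)\le\kappa$. Condition 4 of Shi and Ding (2022) bounds the centered outcomes above and their variances below. It implies membership in some $\mathcal P_\kappa$ for large $Q$.

Call a procedure *valid* if $\mathbb P(\gamma\in\mathcal C)\ge1-\alpha$ throughout $\mathcal P_\kappa$. Its *risk* is

$$
\sup_{\mathcal Y\in\mathcal P_\kappa}\ \mathbb E\{\operatorname{Vol}(\mathcal C)\}/\operatorname{Vol}(\mathcal C_{\rm or}).
$$

Let $R(Q,m)$ be the infimum of the risk over valid procedures, and define

$$
m_*=\left\{\frac{3(\kappa-1)\,cH}{2(H+2)}\,Q\right\}^{1/2}. \tag{2}
$$

**Theorem 1 (Minimax volume).** Assume Condition 1. Fix $\kappa>3$ and $\delta\in(0,1/2)$. If $Q^\delta\le m\le Q^{1-\delta}$, then

$$
R(Q,m)=1-\{1+o(1)\}\frac{Hm}{4Q}+\{1+o(1)\}\frac{Hm_*^2}{4Qm}. \tag{3}
$$

Random duplication attains (3). Moreover, the right side is a lower bound for $\min_{0\le m'\le m}R(Q,m')$.

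The upper bound follows from Theorem 4 below, and Appendix C proves the lower bound. Taking $m$ to be a fixed multiple of $m_*$ answers the question of Section 1.2.

**Corollary 1 (Number of extra units).** Assume Condition 1 and fix $\kappa>3$. The smallest $m$ with $R(Q,m)\le1$ is $\{1+o(1)\}m_*$.

For $H=1$ we have $m_*=z_{\alpha/2}\{(\kappa-1)Q/2\}^{1/2}$. For $H\to\infty$ we have $m_*\sim\{3(\kappa-1)HQ/2\}^{1/2}$.

Now let $R_{\rm fix}(Q,m)$ be the same infimum over designs with fixed group sizes.

**Theorem 2 (Fixed group sizes).** Assume Condition 1 and fix $\kappa>3$.

(i) If $\limsup m/Q<\log(\kappa/3)/\log(4\kappa/3)$, then $\liminf R_{\rm fix}(Q,m)>1$.

(ii) If $Hm/Q\to0$, then $R_{\rm fix}(Q,m)\to\infty$.

The proof is in Appendix C.3.

### 2.2 Understanding Theorems 1 and 2

The two terms in (3) have separate sources. Duplicating an arm halves its contribution to Neyman's bound. This multiplies the bound by $1-m/(2Q)$ on average, and the volume by about $1-Hm/(4Q)$. The last term is the cost of learning the size and shape of the ellipsoid from $m$ differences. The two cancel at $m=m_*$.

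With fixed group sizes, an unfavorable table can place its large variances in the unreplicated arms, where they look like differences in means. Theorem 2(ii) includes $m=0$. Thus no choice of variance estimator gives the unreplicated design a bounded risk.

At $m=m_*$ the contrast is extreme. Duplicating a prespecified set of arms has diverging risk, while duplicating a random set of the same size has risk tending to one.

## 3. Design-based causal inference under random duplication

We give a BEB, then a covariance estimator, and then the confidence set.

### 3.1 A BEB of order $N^{-1}$ on symmetric sets

**Theorem 3 (BEB for smoothed permutation statistics).** Let $b\ge H$. Let $a(j,i)\in\mathbb R^H$, $j,i\in[n]$, have sum zero and norms at most $b/\sqrt n$. Put $W=\sum_ja(j,\pi(j))$ for a uniform permutation $\pi$. Let $\xi\sim\mathcal N(0,\Gamma)$ be independent of $\pi$, where

$$
\operatorname{Cov}(W)+\Gamma=I_H,\qquad \Gamma\succeq n^{-4/5}I_H .
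$$

There is a universal $C$ such that, for every Borel set $B=-B$ in the centered ball of radius $b$ and every $\|\mu\|\le1$,

$$
|\mathbb P(\mu+W+\xi\in B)-\mathbb P(\mu+\xi_H\in B)|\le Cb^C\left(\frac1n+\frac{\|\mu\|}{\sqrt n}\right).
$$

The proof is in Appendix A. The moment generating function of $W$ is a permanent, and a theorem of Barvinok (2016) keeps it from vanishing on a large complex ball. Deducing Normal approximations from zero-free regions is a known method; see Lebowitz, Pittel, Ruelle and Speer (2016). Schneller (1989) gives Edgeworth expansions for scalar permutation statistics under smoothness conditions. Here the small term $\xi$ replaces such conditions.

### 3.2 Covariance estimation

For $q\in D$, let $s_q$ be half the squared difference of the two observed outcomes. Put

$$
\widehat\Sigma_0=m^{-1}\sum_{q\in D}s_qf_qf_q^\top .
$$

**Lemma 1 (Moments under random duplication).** For $1\le m\le Q$, we have $\mathbb E\widehat\gamma=\gamma$, $\mathbb E\widehat\Sigma_0=\Sigma$ and

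$$
\operatorname{Cov}(\widehat\gamma)=\Big(1-\frac m{2Q}\Big)\frac\Sigma Q-\frac{F^\top SF}{N}.
$$

This follows by conditioning on $D$ and using (1), $\mathbb E(s_q\mid D)=S(q,q)$ and $\mathbb P(q\in D)=m/Q$. A single random duplicate therefore makes Neyman's bound estimable without bias.

To reach the optimal constant when $H>1$, we also use the known rows $f_q$ as control variates. Define

$$
\widehat T_q=\frac{Hf_qf_q^\top}{f_q^\top\widehat\Sigma_0^{-1}f_q},\qquad \widehat T=\frac1Q\sum_{q=1}^Q\widehat T_q,\qquad 
\widehat\Sigma=\widehat\Sigma_0+\widehat T-\frac1m\sum_{q\in D}\widehat T_q .
$$

### 3.3 Wald-type inference

Set

$$
\widehat\tau_1=\frac1m\sum_{q\in D}(s_qf_q^\top\widehat\Sigma_0^{-1}f_q)^2-H^2,\qquad 
\widehat\tau_2=\widehat\tau_1-\operatorname{tr}\{(\widehat\Sigma_0^{-1}\widehat T-I_H)^2\},
$$

$$
\widehat a=\frac1m\left\{H-1+\frac{c(\widehat\tau_1+2\widehat\tau_2)}{4H(H+2)}+\frac{2\widehat\tau_2-\widehat\tau_1}{4H}\right\}+\frac{\varepsilon}{\log Q}. \tag{4}
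$$

With an independent $\xi_H$, let $\widetilde\gamma=\widehat\gamma+Q^{-7/8}\widehat\Sigma^{1/2}\xi_H$ and

$$
\mathcal C=\Big\{x:Q(x-\widetilde\gamma)^\top\widehat\Sigma^{-1}(x-\widetilde\gamma)\le c\Big(1-\frac m{2Q}\Big)(1+\widehat a)\Big\}. \tag{5}
$$

By convention $\mathcal C=\varnothing$ if $\widehat\Sigma_0$ or $\widehat\Sigma$ is not positive definite.

The center is perturbed by about $Q^{-3/8}$ standard errors, which serves as a continuity correction for lattice outcomes. The last term of (4) absorbs the remainders. Apart from these two devices, for $H=1$ the set is the interval

$$
\widehat\gamma\pm z_{\alpha/2}\left[\frac{\widehat\Sigma_0}{Q}\Big(1-\frac m{2Q}\Big)\Big\{1+\frac{\widehat\tau_1(z_{\alpha/2}^2+1)}{4m}\Big\}\right]^{1/2}.
$$

**Theorem 4 (Validity and volume).** Assume random duplication, Condition 1, and $Q^\delta\le m\le Q^{1-\delta}$ for a fixed $\delta\in(0,1/2)$. Uniformly over tables satisfying Condition 2, the set (5) has the following properties.

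(i) $\mathbb P(\gamma\in\mathcal C)\ge1-\alpha$ for all large $Q$.

(ii) Its expected volume satisfies

$$
\frac{\mathbb E\operatorname{Vol}(\mathcal C)}{\operatorname{Vol}(\mathcal C_{\rm or})}\le1-\frac{Hm}{4Q}+\frac{3\{\kappa(\mathcal Y)-1\}cH^2}{8(H+2)m}+o(H\varepsilon).
$$

(iii) If the individual effects are constant, so that $F^\top SF=0$, then $\mathbb P(\gamma\in\mathcal C)=1-\alpha+o(H^{1/2}\varepsilon)$.

The proof is in Appendix B. Since $c\asymp H$, parts (i) and (ii) give the upper bound in Theorem 1, with one procedure for all $\kappa$. The covariance of $\widehat\gamma$ is allowed to be singular.

## 4. Discussion

Randomizing the group sizes reduces the cost of unknown variances from order $Q$ units to order $(HQ)^{1/2}$. The coverage statement averages over the choice of $D$ as well as over the assignment of units. Theorem 2 shows that this averaging is unavoidable.

The results have limits. The lower bound requires $\kappa>3$ and does not cover sequential designs, which might improve the constant. Rows of unequal norm would call for unequal duplication probabilities, and we have not treated them. Finally, the guarantees are asymptotic, and we have not quantified how large $Q$ must be.

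## Appendix A. Proof of Theorem 3

By enlarging $C$, we may assume that $n$ is large and $b\le n^{1/100}$. We use the following result.

**Lemma A1 (Barvinok 2016).** If every entry of a complex square matrix is within $0.195$ of $1$, then its permanent is nonzero.

**Step 1: Cumulant bounds.** For $\zeta\in\mathbb C^H$, let

$$
M(\zeta)=\mathbb Ee^{\zeta^\top W}=\operatorname{per}\big(e^{\zeta^\top a(j,i)}\big)/n! .
$$

Put $r_0=\sqrt n/(6b)$. Since $e^{1/6}-1<0.195$, the function $\log M$ is holomorphic on $\|\zeta\|<r_0$. It vanishes at zero and has real part at most $n/6$. The Borel–Carathéodory coefficient bound, applied on complex lines, shows that its homogeneous term $k_j$ of degree $j$ satisfies $|k_j(\zeta)|\le(n/3)(\|\zeta\|/r_0)^j$.

Let $\Psi(\zeta)=\log M(\zeta)-\zeta^\top\operatorname{Cov}(W)\zeta/2$. For $\|\zeta\|\le r_0/2$,

$$
|\Psi(\zeta)|+|k_3(\zeta)|\le Cb^3\|\zeta\|^3/\sqrt n,\qquad |\Psi(\zeta)-k_3(\zeta)|\le Cb^4\|\zeta\|^4/n. \tag{A1}
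$$

**Step 2: Expansion of the density.** Let $p$ and $\phi$ be the densities of $W+\xi$ and $\xi_H$. Fix $\|x\|\le2b$. Fourier inversion of $y\mapsto e^{x^\top y}p(y)$ gives

$$
p(x)=(2\pi)^{-H}\int M(\zeta)e^{\zeta^\top\Gamma\zeta/2-\zeta^\top x}\,dt,\qquad\zeta=x+\mathrm it .
$$

Split the integral at $\|t\|=n^{9/20}$. On the outer part, use $|M(\zeta)|\le M(x)$ and $\Gamma\succeq n^{-4/5}I_H$. Its contribution to $p(x)/\phi(x)$ is at most

$$
e^{\Psi(x)}n^{2H/5}\,\mathbb P(\chi^2_H>n^{1/10})\le e\,(2n)^{H/2}e^{-n^{1/10}/4}\le1/n .
$$

The inner part contributes exactly $\int_{\|t\|\le n^{9/20}}e^{\Psi(x+\mathrm it)}\phi(t)\,dt$. There (A1) gives $|\Psi|\le1+\|t\|^2/(8H)$. We also have

$$
|e^\Psi-1-k_3|\le|\Psi-k_3|+|\Psi|^2e^{|\Psi|},\qquad \mathbb Ee^{\|\xi_H\|^2/(4H)}\le\sqrt2 .
$$

By (A1) and the Cauchy–Schwarz inequality, replacing $e^\Psi$ by $1+k_3$ costs at most $Cb^C/n$. So does extending the resulting integral to $\mathbb R^H$. Hence

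$$
|p(x)/\phi(x)-1-\psi(x)|\le Cb^C/n,\qquad \psi(x)=\mathbb Ek_3(x+\mathrm i\xi_H).
$$

The polynomial $\psi$ is real and odd. By the bound on $k_3$ and Cauchy's estimate, $|\psi|+\|\nabla\psi\|\le Cb^C/\sqrt n$ on $\|x\|\le 2b$.

**Step 3: Symmetry.** Since $\int_B\phi\psi=0$,

$$
\Big|\int_B(\phi\psi)(x-\mu)\,dx\Big|\le\|\mu\|\sup\|\nabla\psi\|+\sup|\psi|\int|\phi(x-\mu)-\phi(x)|\,dx,
$$

with suprema over $\|x\|\le2b$. The last integral is at most $\|\mu\|$, which completes the proof. ∎

## Appendix B. Proof of Theorem 4

### B.1 Conventions and a lemma

In Appendices B and C, $\widetilde O(x)$ denotes a scalar, vector or matrix of norm at most $C(H\log Q)^Cx$, where $C$ depends only on fixed constants. An event is *typical* if its complement has probability $O(Q^{-AH})$ for every fixed $A$. Bounds on random quantities are asserted on a typical event unless stated otherwise.

When $Q^\delta\le m\le Q^{1-\delta}$, we have $2Q^{-1/2}\le\varepsilon\le2Q^{-\delta}$. Thus for any $a>0$, $\widetilde O(\varepsilon^a)$ tends to zero faster than every power of $1/(H\log Q)$.

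Let $g_H$ be the $\chi^2_H$ density. By the central limit theorem and Stirling's formula, $c\asymp H$, and $g_H(y)\asymp H^{-1/2}$ for $|y/c-1|\le1/(2H)$. Put $\lambda=H/\{2cg_H(c)\}\asymp H^{1/2}$.

For positive definite $\Omega$ and a Borel set $B$, define

$$
\mathcal E_\Omega=\{x:x^\top\Omega^{-1}x\le c\},\qquad \mathcal V_\Omega(B)=\frac{\operatorname{Vol}(B)}{\operatorname{Vol}(\mathcal E_\Omega)},\qquad\mathcal G_\Omega(B)=\mathbb P(\Omega^{1/2}\xi_H\in B),
$$

$$
\mathcal L_\Omega(B)=\mathcal V_\Omega(B)-1-\lambda\{\mathcal G_\Omega(B)-(1-\alpha)\}. \tag{B1}
$$

Such combinations of volume and coverage are classical (Joshi 1969). The next lemma shows that $\mathcal L_\Omega$ is locally a squared-error loss for the boundary of the ellipsoid. Here $du$ is the uniform probability measure on the unit sphere.

**Lemma B1.** We have $\mathcal L_\Omega(B)\ge0$. Suppose further that $\|\Omega-I\|\le\Delta\le1/(2H)$, and put

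$$
\rho(u)=1/(u^\top\Omega^{-1}u),\qquad\widehat\rho(u)=1-\Delta+\operatorname{Leb}\{y\in[1-\Delta,1+\Delta]:\sqrt{cy}\,u\in B\}.
$$

Then

$$
\mathcal L_\Omega(B)\ge(1-CH\Delta)\frac{Hc}8\int(\widehat\rho-\rho)^2du .
$$

If $B=\{\sqrt{cy}\,u:0\le y\le\widehat\rho(u)\}$, the reverse inequality holds with $1+CH\Delta$ in place of $1-CH\Delta$.

*Proof.* By the choice of $\lambda$, the $\mathcal N(0,\Omega)$ density times $\lambda$ equals $e^{(c-x^\top\Omega^{-1}x)/2}/\operatorname{Vol}(\mathcal E_\Omega)$. Therefore

$$
\mathcal L_\Omega(B)=\frac1{\operatorname{Vol}(\mathcal E_\Omega)}\int_{B\triangle\mathcal E_\Omega}\big|1-e^{(c-x^\top\Omega^{-1}x)/2}\big|\,dx\ge0 .
$$

In the coordinates $x=\sqrt{cy}\,u$, the normalized integrand with respect to $dy\,du$ is

$$
(\det\Omega)^{-1/2}\tfrac H2y^{H/2-1}\big|1-e^{c(1-y/\rho)/2}\big| .
$$

For $|y-1|\le\Delta$ this equals $\{1+O(H\Delta)\}(Hc/4)|y-\rho|$. Within this window, the symmetric difference has measure at least $|\widehat\rho-\rho|$ on one side of $\rho$. The integral of $|y-\rho|$ over it is thus at least $(\widehat\rho-\rho)^2/2$. In the last case of the lemma, the symmetric difference is exactly the interval between $\rho$ and $\widehat\rho$. ∎

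We also use the identity

$$
\int(u^\top Uu)^2du=\frac{(\operatorname{tr}U)^2+2\operatorname{tr}(U^2)}{H(H+2)}\qquad\text{for symmetric }U. \tag{B2}
$$

Finally, we use the inequality of Anderson (1955): if $\Omega\preceq\Omega'$ and $B$ is symmetric and convex, then $\mathcal G_\Omega(B)\ge\mathcal G_{\Omega'}(B)$.

### B.2 The main argument

**Step 1: Concentration.** Generate the design from independent uniform orderings $q_1,\dots,q_Q$ of the arms and $i_1,\dots,i_N$ of the units. Arm $q_r$ receives units $i_{2r-1},i_{2r}$ if $r\le m$, and unit $i_{m+r}$ otherwise. Let $\mathcal F$ be generated by the $m$ triples $(q_r,i_{2r-1},i_{2r})$.

Suppose a statistic changes by at most $L$ under any transposition in either ordering. Revealing the $3m$ entries of the triples one at a time gives a martingale with increments at most $L$. By Azuma's inequality, the conditional mean of the statistic given $\mathcal F$ is within $\widetilde O(L\sqrt m)$ of its mean.

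In particular, the average over the triples of a fixed function bounded by $\widetilde O(1)$ is within $\widetilde O(m^{-1/2})$ of its mean. Any two triples are within total variation $O(1/Q)$ of being independent. Hence the covariance of two such averages is $m^{-1}$ times the covariance for one triple, plus $\widetilde O(1/Q)$.

Put $e_{iq}=\Sigma^{-1/2}f_q\{Y_i(q)-\overline Y(q)\}$, which is $\widetilde O(1)$ by Condition 2. Write

$$
\sqrt Q\,\Sigma^{-1/2}(\widehat\gamma-\gamma)=\mu+W,
$$

where $\mu$ is the conditional mean given $\mathcal F$. Taking $L=\widetilde O(Q^{-1/2})$ gives $\mu=\widetilde O(\varepsilon^{1/2})$.

Given $\mathcal F$, the vector $W$ is a centered permutation statistic on the remaining $n=Q-m$ arms and units. By the variance formula of Hoeffding (1951), its conditional covariance is

$$
V=\{Q(n-1)\}^{-1}\sum_{i,q}\check e_{iq}\check e_{iq}^\top,
$$

where $\check e$ is the doubly centered remaining subarray of $(e_{iq})$. Deleting $m$ arms and $2m$ units changes every row, column and grand mean by $\widetilde O(m/Q)$. Hence $V$ is always within $\widetilde O(\varepsilon)$ of a nonrandom matrix. With $\overline\Omega=\operatorname{Cov}(\mu+W)$, we obtain

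$$
\mathbb E(V+\mu\mu^\top)=\overline\Omega,\qquad V=\overline\Omega+\widetilde O(\varepsilon),\qquad\overline\Omega\preceq\Big(1-\frac m{2Q}\Big)I . \tag{B3}
$$

The last relation comes from Lemma 1, and it is an equality if $F^\top SF=0$.

**Step 2: Expansion of the covariance estimator.** Let $v_q$ be the unit vector along $\Sigma^{-1/2}f_q$. Put $T_q=Hv_qv_q^\top$ and $\overline T=Q^{-1}\sum_qT_q$. Define

$$
I+U_0=\Sigma^{-1/2}\widehat\Sigma_0\Sigma^{-1/2},\qquad I+U=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2},
$$

$$
U_T=m^{-1}\sum_{q\in D}T_q-\overline T,\qquad U_1=U_0-U_T .
$$

The matrix $I+U_0$ is the average of $w\,v_qv_q^\top$ over the triples. So $U_0$ and $U_T$ have mean zero and are $\widetilde O(m^{-1/2})$. Also $\operatorname{tr}U_T=0$.

The matrix $U-U_0$ is the average over $[Q]$, minus the average over $D$, of

$$
\frac{T_q}{v_q^\top(I+U_0)^{-1}v_q}=T_q+T_q\,v_q^\top U_0v_q+\widetilde O(1/m).
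$$

Apply Step 1 to the entries of $v_q^{\otimes4}$. It shows that the middle term contributes $\widetilde O(1/m)$, so $U=U_1+\widetilde O(1/m)$. Moreover, $\operatorname{tr}\{(I+U_0)^{-1}(U-U_0)\}=H-H=0$ exactly. This gives the finer relation

$$
\operatorname{tr}U=\operatorname{tr}U_0-\operatorname{tr}(U_0U_T)+\widetilde O(m^{-3/2}). \tag{B4}
$$

Let $\tau_1=\mathbb E(w-H)^2=\{\kappa(\mathcal Y)-1\}H^2$ and $\tau_2=\tau_1-\operatorname{tr}\{(\overline T-I)^2\}\le\tau_1$. By Step 1, up to errors $\widetilde O(1/Q)$,

$$
\mathbb E(\operatorname{tr}U_1)^2=\frac{\tau_1}m,\qquad\mathbb E\operatorname{tr}(U_1^2)=\frac{\tau_2}m,\qquad\mathbb E\operatorname{tr}(U_0U_T)=\frac{H^2-H}m. \tag{B5}
$$

Step 1 also gives $\widehat\tau_j=\tau_j+\widetilde O(m^{-1/2})$ for $j=1,2$.

**Step 3: Volume and Gaussian content.** Let

$$
B_1=\{x:x^\top(I+U)^{-1}x\le c(1+\widehat a)\},\qquad B=\{1-m/(2Q)\}^{1/2}B_1,
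$$

both taken empty when $\mathcal C$ is. Then $\operatorname{Vol}(\mathcal C)/\operatorname{Vol}(\mathcal C_{\rm or})=\mathcal V_I(B)$.

Whenever $\mathcal C$ is nonempty, even off the typical event, we have $I+U\preceq(1+H)(I+U_0)=\widetilde O(1)$ and $\widehat\tau_2\le\widehat\tau_1\in[0,mH]$. Thus $\mathcal V_I(B_1)\le Q^H$ always, and atypical events can be ignored in expectations.

On the typical event,

$$
\mathcal V_I(B_1)=1+\tfrac H2\widehat a+\tfrac12\operatorname{tr}U+\tfrac18(\operatorname{tr}U_1)^2-\tfrac14\operatorname{tr}(U_1^2)+\widetilde O(\varepsilon^{3/2}).
$$

Substituting (4), (B4) and (B5) gives

$$
\mathbb E\mathcal V_I(B_1)=1+\frac{c(\tau_1+2\tau_2)}{8(H+2)m}+\frac{H\varepsilon}{2\log Q}+\widetilde O(\varepsilon^{3/2}). \tag{B6}
$$

Multiplying by $\{1-m/(2Q)\}^{H/2}$ and using $\tau_2\le\tau_1$ proves (ii).

The boundary of $B_1$ has $\widehat\rho(u)=1+u^\top U_1u+\widetilde O(\varepsilon)$. Lemma B1 with $\Delta=\widetilde O(\varepsilon^{1/2})$, together with (B2) and (B5), gives

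$$
\mathbb E\mathcal L_I(B_1)=\frac{c(\tau_1+2\tau_2)}{8(H+2)m}+\widetilde O(\varepsilon^{3/2}).
$$

By (B1) and (B6),

$$
\mathbb E\mathcal G_I(B_1)=1-\alpha+\frac{H\varepsilon}{2\lambda\log Q}+\widetilde O(\varepsilon^{3/2}). \tag{B7}
$$

**Step 4: Coverage when $\overline\Omega\succeq I/2$.** The coverage event is $\mu+W+\xi\in B$, where $\xi\sim\mathcal N(0,Q^{-3/4}(I+U))$ given $\mathcal F$. Let $\Omega_1=V+Q^{-3/4}(I+U)$. Standardize by $\Omega_1^{-1/2}$ and apply Theorem 3 conditionally, with $b=\widetilde O(1)$. This yields

$$
\mathbb P(\gamma\in\mathcal C\mid\mathcal F)=\int_B\phi_{\Omega_1}(x-\mu)\,dx+\widetilde O(\varepsilon^{3/2}),
$$

where $\phi_\Omega$ is the $\mathcal N(0,\Omega)$ density.

Put $J(x)=\overline\Omega^{-1}xx^\top\overline\Omega^{-1}-\overline\Omega^{-1}$. By (B3) and Taylor's theorem, uniformly on $B$,

$$
\frac{\phi_{\Omega_1}(x-\mu)}{\phi_{\overline\Omega}(x)}=1+\mu^\top\overline\Omega^{-1}x+\tfrac12\operatorname{tr}\{(V+\mu\mu^\top-\overline\Omega)J(x)\}+\widetilde O(\varepsilon^{3/2}).
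$$

Integrate against $\phi_{\overline\Omega}$ over $B$. The linear term vanishes by symmetry.

The trace term is $\widetilde O(\varepsilon)$. The set $B\triangle\mathcal E_I$ lies in a shell of relative width $\widetilde O(\varepsilon^{1/2})$. This shell has Gaussian measure $\widetilde O(\varepsilon^{1/2})$, because $\mathcal G_\Omega(tA)\le t^H\mathcal G_\Omega(A)$ for $t\ge1$. We may therefore integrate the trace term over the nonrandom set $\mathcal E_I$, after which it has mean zero by (B3). Hence

$$
\mathbb P(\gamma\in\mathcal C)=\mathbb E\mathcal G_{\overline\Omega}(B)+\widetilde O(\varepsilon^{3/2}).
$$

By (B3) and Anderson's inequality, $\mathcal G_{\overline\Omega}(B)\ge\mathcal G_I(B_1)$, with equality if $F^\top SF=0$. Now (B7) proves (iii), and it proves (i) in this case.

**Step 5: Coverage in the remaining case.** Here $\overline\Omega\preceq I-vv^\top/2$ for a unit eigenvector $v$, which leaves enough slack for a cruder argument.

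Put $\ell=H\log Q$, and take an independent $\xi'\sim\mathcal N(0,\ell^{-8}I)$. Then $\mathbb P(\|\xi'\|>\ell^{-2})=o(1/H)$. Let $B'$ be the centered ball of radius $\sqrt c-2\ell^{-2}$. Typically $B$ contains the ball of radius $\sqrt c-\ell^{-2}$, so

$$
\mathbb P(\gamma\in\mathcal C)\ge\mathbb P(\mu+W+\xi+\xi'\in B')-o(1/H).
$$

The conditional covariance $\Omega_2=\Omega_1+\ell^{-8}I$ has inverse $\widetilde O(1)$ and satisfies $\Omega_2\preceq(1+4\ell^{-8})(I-vv^\top/2)$. Apply Theorem 3 after standardizing by $\Omega_2^{-1/2}$. Removing $\mu$ from the resulting Normal law costs $\widetilde O(\varepsilon^{1/2})$ in total variation. Anderson's inequality then gives

$$
\mathbb P(\gamma\in\mathcal C)\ge\int\mathbb P\left[\chi^2_H\le\frac{c\{1-o(1/H)\}}{1-(u^\top v)^2/2}\right]du-o(1/H).
$$

By (B2) and the Paley–Zygmund inequality, $(u^\top v)^2\ge1/(2H)$ on a set of measure at least $1/12$. On that set the integrand exceeds $1-\alpha$ by a constant multiple of $H^{-1/2}$. Elsewhere it is at least $1-\alpha-o(H^{-1/2})$. This completes the proof of (i). ∎

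## Appendix C. Proofs of the lower bounds

### C.1 Lemmas

Fix $M>1$. For $\sigma^2\in[1/M,M]^Q$, put $\Sigma_\sigma=Q^{-1}\sum_q\sigma_q^2f_qf_q^\top$. Call a distribution of $\sigma^2$ on this cube *admissible* if, for some fixed $\kappa'<\kappa$, typically

$$
3Q^{-1}\sum_q(\sigma_q^2f_q^\top\Sigma_\sigma^{-1}f_q)^2\le\kappa'H^2 . \tag{C1}
$$

Given a design with no empty arm, the *residual experiment* draws $\sigma^2$ and $Z$ independently. It reveals $Z$ and, for each $q$, the residuals about their sample mean of $N_q$ independent $\mathcal N(0,\sigma_q^2)$ variables. Put

$$
\Omega=Q^{-1}\sum_q\sigma_q^2(N_q^{-1}-N^{-1})f_qf_q^\top .
$$

**Lemma C1 (Reduction to residuals).** Let $0\le m\le Q$, and let a valid procedure have risk $R\le Q^H$. There exist a design with no empty arm and a randomized set-valued rule $B$ in its residual experiment such that, for every admissible distribution,

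$$
\mathbb E\mathcal G_\Omega(B)\ge1-\alpha-O(1/Q),\qquad\mathbb E\mathcal V_{\Sigma_\sigma}(B)\le R+\widetilde O\{(R+1)/Q\}. \tag{C2}
$$

If the original design has fixed group sizes, so does the new one.

*Proof.* Generate a random table by

$$
Y_i(q)=\mu_q+\sigma_q(\xi_{iq}-\overline\xi_q).
$$

Here the $\xi_{iq}$ are standard Normal with column means $\overline\xi_q$, the $\mu_q$ are uniform on $[-\omega,\omega]$, and all are independent of each other and of $\sigma^2$. Then $\overline Y(q)=\mu_q$.

We first check that the table typically lies in $\mathcal P_\kappa$. Given $\sigma^2$, the matrix $\Sigma-\Sigma_\sigma$ is a weighted average of $Q(N-1)$ independent centered $\chi^2_1$ variables. Bernstein's inequality gives $\Sigma=\Sigma_\sigma+\widetilde O(1/Q)$. Given this, Condition 2 can fail only on an event of probability at most $2NQ\exp(-H\log^2Q/C)$.

For each $q$, the average of $(\xi_{iq}-\xi_{jq})^4/4$ over $i\ne j$ has mean $3$. Its fourth root is a $CN^{-1/4}$-Lipschitz function of $(\xi_{iq})_i$. By Gaussian concentration, all these averages are typically at most $3+o(1)$. With (C1), this gives $\kappa(\mathcal Y)\le\kappa$.

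Replace $\mathcal C$ by the empty set whenever $\mathcal V_I(\sqrt Q\,\mathcal C)>Q^{3H}$. On typical tables, Markov's inequality bounds the loss of coverage by $R(2M)^{H/2}Q^{-3H}\le1/Q$. Atypical tables now contribute $O(1/Q)$ to the expected relative volume. Averaging over the table, we get, for every $\omega$,

$$
\mathbb P(\gamma\in\mathcal C)\ge1-\alpha-O(1/Q),\qquad\mathbb E\mathcal V_{\Sigma_\sigma}(\sqrt Q\,\mathcal C)\le R+\widetilde O\{(R+1)/Q\}. \tag{C3}
$$

For nonempty arms, write $\widehat Y_q=\mu_q+d_q$. Given $(\sigma^2,Z)$, the $d_q$ are independent $\mathcal N(0,\sigma_q^2(N_q^{-1}-N^{-1}))$ variables, independent of the within-arm residuals.

Let $\omega\to\infty$ with $Q$ fixed. The joint law then approaches, in total variation and uniformly in $(\sigma^2,Z)$, the law in which the $\widehat Y_q$ are independent uniforms on $[-\omega,\omega]$, independent of $d$ and the residuals. Both quantities in (C3) are expectations of bounded functions. So (C3) persists under this modified law for large $\omega$.

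Suppose some arm is empty. Extend its $f_q$ to a basis using rows of arms with $N_q<N$. This is possible because deleting one row leaves a spanning set. Condition on the data, on $\sigma^2$, and on all unobserved $\mu_q$ and $d_q$ outside this basis. The density of $\gamma$ is then at most $C_Q/\omega$, with $C_Q$ independent of $\omega$.

Because the volume of $\mathcal C$ is bounded, such assignments contribute at most $1/Q$ to the coverage for large $\omega$. When one is drawn, substitute a fixed assignment with no empty arm and report the empty set.

Finally, put $B=\sqrt Q(\mathcal C-\widehat\gamma)$. Under the modified law $\widehat Y$ is only external randomization, so $B$ is a rule in the residual experiment. Given $\sigma^2$ and the data, $\sqrt Q(\gamma-\widehat\gamma)\sim\mathcal N(0,\Omega)$. Thus (C3) becomes (C2). ∎

The next lemma gives a distribution of variances for which no group size yields appreciably more information per extra unit than a duplicate does.

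**Lemma C2 (Least favorable variances).** Let $\kappa>3$ and $\eta>0$. There is a law $G$ with compact support in $(0,\infty)$, mean $1$ and variance $v>0$, such that $3(1+v)<\kappa$ and the following holds. If $\sigma^2\sim G$ and $s_\nu\mid\sigma^2\sim\sigma^2\chi^2_\nu/\nu$, then

$$
\frac{\operatorname{Var}\{\mathbb E(\sigma^2\mid s_\nu)\}}{v^2}\le\frac{(1+\eta)\nu}{\kappa-1}\qquad\text{for all }\nu\ge1. \tag{C4}
$$

*Proof.* Choose $\kappa_0\in(3,\kappa)$ with $(\kappa-1)/(\kappa_0-1)<1+\eta$. Start with the inverse gamma law of mean $1$ and variance $v_0=\kappa_0/3-1$. By conjugacy its posterior mean is affine in $s_\nu$, so it equals the linear regression on $s_\nu$. Since $\operatorname{Cov}(\sigma^2,s_\nu)=v_0$, the left side of (C4) is

$$
\frac1{\operatorname{Var}(s_\nu)}=\frac1{v_0+2(1+v_0)/\nu}\le\frac\nu{\kappa_0-1}.
$$

Now condition the law on $[1/L,L]$ and let $L\to\infty$. The mean and variance converge. The joint density and the posterior mean converge pointwise. By Fatou's lemma, the lower limit of $\mathbb E\operatorname{Var}(\sigma^2\mid s_\nu)$ is at least its untruncated value. Hence, for each $\nu$, the upper limit of the left side of (C4) is at most $\nu/(\kappa_0-1)$.

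That left side never exceeds $1/v$, so only finitely many $\nu$ matter. Take $L$ large and rescale to mean one. ∎

### C.2 Proof of the lower bound in Theorem 1

Consider a valid procedure with $m'\le m$ extra units. We may assume its risk satisfies $R\le2$.

**Step 1: The prior.** Fix $\eta>0$ and take $G$ from Lemma C2. For small $|t|$, the law

$$
G_t(dx)=\{1+t(x-1)/v\}\,G(dx)
$$

has mean $1+t$. Under $G_t$, the density of $s_\nu$ relative to $t=0$ is $1+th_\nu$, where $h_\nu=\{\mathbb E_G(\sigma^2\mid s_\nu)-1\}/v$ is bounded uniformly in $\nu$. By (C4), for small $|t|$ the Fisher information about $t$ in $s_\nu$ is at most $\nu I_0$, where

$$
I_0=(1+\eta)^2/(\kappa-1).
$$

Let $\theta$ be a symmetric $H\times H$ matrix. Its entries on and above the diagonal are independent, each equal to $m^{-1/3}$ times a variable with density $\cos^2(\pi x/2)$ on $[-1,1]$. Put $t_q=f_q^\top\theta f_q=\widetilde O(m^{-1/3})$. Given $\theta$, draw $\sigma_q^2\sim G_{t_q}$ independently.

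Let $\Sigma_\theta=Q^{-1}\sum_q(1+t_q)f_qf_q^\top$. Hoeffding's inequality gives

$$
\Sigma_\sigma=\Sigma_\theta+\widetilde O(Q^{-1/2})=I+\widetilde O(m^{-1/3}),\qquad Q^{-1}\sum_q\sigma_q^4=1+v+o(1).
$$

The distribution of $\sigma^2$ is therefore admissible. Take the design and the rule $B$ from Lemma C1. The design has $\sum_q(N_q-1)\le m$, with nonnegative summands.

**Step 2: The gain from the extra units.** We have $1-1/N_q\le(N_q-1)/2$, and at most $m$ of these terms are nonzero. Hoeffding's inequality, conditional on $(\theta,Z)$, gives

$$
\sum_q\sigma_q^2(1-1/N_q)\le m/2+\widetilde O(m^{2/3}).
$$

So the positive semidefinite matrix $\Sigma_\sigma-\Omega$ has trace at most $Hm/(2Q)+\widetilde O(\varepsilon^{4/3})$. It follows that

$$
\left(\frac{\det\Omega}{\det\Sigma_\sigma}\right)^{1/2}\ge1-\frac{Hm}{4Q}-\widetilde O(\varepsilon^{4/3}). \tag{C5}
$$

**Step 3: The loss from estimating the boundary.** Typically $\|\Omega-I\|\le\Delta$ for a nonrandom $\Delta=\widetilde O(\varepsilon^{1/3})$. Define $\rho$ and $\widehat\rho$ as in Lemma B1, and put $\psi_u(\theta)=u^\top\Sigma_\theta u$. Uniformly in $u$,

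$$
\rho(u)=u^\top\Omega u+O(\Delta^2)=\psi_u(\theta)+\widetilde O(\varepsilon^{2/3}). \tag{C6}
$$

The quantity $\widehat\rho(u)$ is an estimator in the residual experiment. We apply the van Trees inequality (Gill and Levit 1995). For a linear functional and any direction, it bounds the Bayes mean squared error below by the squared directional derivative divided by the sum of the expected Fisher information and the prior information in that direction. Its regularity conditions hold because the prior density vanishes on its boundary and the likelihood is a positive polynomial in $\theta$ with bounded coefficients.

Use the direction $uu^\top$. In this direction the derivative of $t_q$ is $(u^\top f_q)^2$, and the prior information is at most $\pi^2m^{2/3}$. The sample variance of arm $q$, with $N_q-1$ degrees of freedom, is sufficient for its residuals. Therefore

$$
\mathbb E\{\widehat\rho(u)-\psi_u\}^2\ge\frac{\{Q^{-1}\sum_q(u^\top f_q)^4\}^2}{I_0\sum_q\mathbb E(N_q-1)(u^\top f_q)^4+\pi^2m^{2/3}}.
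$$

By (B2), $\int(u^\top f_q)^4du=\beta:=3H/(H+2)$ for every $q$. Integrating and applying the Cauchy–Schwarz inequality gives a bound that is the same for all designs:

$$
\mathbb E\int\{\widehat\rho(u)-\psi_u\}^2du\ge\frac{\beta^2}{I_0\beta m+\pi^2m^{2/3}}=\{1-o(1)\}\frac\beta{I_0m}.
$$

Let $\mathcal T$ be the typical event on which (C5), (C6) and the bound on $\Omega-I$ hold. The integrand is bounded, so restricting to $\mathcal T$ has a negligible effect. By (C6), the triangle inequality in $L^2$ and Lemma B1,

$$
\mathbb E\{\mathcal L_\Omega(B)1_{\mathcal T}\}\ge\{1-o(1)\}\frac{Hc\beta}{8I_0m}-\widetilde O(\varepsilon^{7/6}). \tag{C7}
$$

**Step 4: Conclusion.** By (B1) and the first inequality of (C2),

$$
\mathbb E\{\mathcal V_\Omega(B)1_{\mathcal T}\}\ge1+\mathbb E\{\mathcal L_\Omega(B)1_{\mathcal T}\}-\widetilde O(1/Q).
$$

Also $\mathcal V_{\Sigma_\sigma}=(\det\Omega/\det\Sigma_\sigma)^{1/2}\mathcal V_\Omega$. Combining (C5), (C7) and the second inequality of (C2) gives

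$$
R\ge1-\frac{Hm}{4Q}+\frac{1-o(1)}{(1+\eta)^2}\cdot\frac{3(\kappa-1)cH^2}{8(H+2)m}-\widetilde O(\varepsilon^{7/6}).
$$

All errors are uniform over the procedure and over $m'\le m$. Since $\eta$ is arbitrary, (2) turns this into the lower bound in (3). ∎

### C.3 Proof of Theorem 2

We may assume that the risk satisfies $R\le Q^H$. Fix $A>1$, take $M=A$, and apply Lemma C1. Compare two nonrandom variance vectors. The first has all $\sigma_q^2=1$ and is admissible. The second has $\sigma_q^2=A$ when $N_q=1$, and $\sigma_q^2=1$ otherwise.

Arms with one unit have no residual degrees of freedom, so $B$ has the same law under both vectors. Suppose the second is admissible, and let $\Omega$ be its nonrandom covariance matrix. Its coverage bound in (C2) and $\mathcal L_\Omega\ge0$ give $\mathbb E\mathcal V_\Omega(B)\ge1-o(1)$. The volume bound for the first vector then yields

$$
R+\widetilde O\{(R+1)/Q\}\ge\{1-o(1)\}(\det\Omega)^{1/2}. \tag{C8}
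$$

(i) The second vector has $\Sigma_\sigma\succeq I$, so it is admissible if $3A^2<\kappa$. Write $\Omega=Q^{-1}\sum_qa_qf_qf_q^\top$ with $a_q=\sigma_q^2(N_q^{-1}-N^{-1})$. The eigenvalue with unit eigenvector $u$ is an average of the $a_q$ with weights $(u^\top f_q)^2/Q$. Jensen's inequality gives

$$
\frac1H\log\det\Omega\ge\frac1Q\sum_q\log a_q\ge\Big(1-\frac mQ\Big)\log A-\frac mQ\log2-O(1/Q).
$$

Here we used that at least $Q-m$ arms have $N_q=1$, that $\log N_q\le(N_q-1)\log2$, and that $N_q/N\le2/3$. Under the hypothesis of (i), the right side has a positive lower limit when $A$ is close enough to $\sqrt{\kappa/3}$. Now (C8) proves (i).

(ii) If $Hm/Q\to0$, both $\Sigma_\sigma$ and $\Omega$ equal $AI+o(1)$ in operator norm. The second vector is then admissible for every fixed $A$, and (C8) gives $\liminf R\ge\sqrt A$. Let $A\to\infty$. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

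Barvinok, A. (2016). Computing the permanent of (some) complex matrices. *Found. Comput. Math.* 16, 329–342.

Cochran, W. G. (1977). *Sampling Techniques*, 3rd ed. Wiley.

Cullis, B. R., Smith, A. B. and Coombes, N. E. (2006). On the design of early generation variety trials with correlated data. *J. Agric. Biol. Environ. Stat.* 11, 381–393.

Dykstra, O. (1959). Partial duplication of factorial experiments. *Technometrics* 1, 63–75.

Fogarty, C. B. (2018). On mitigating the analytical limitations of finely stratified experiments. *J. R. Stat. Soc. B* 80, 1035–1056.

Fuller, W. A. (1970). Sampling with random stratum boundaries. *J. R. Stat. Soc. B* 32, 209–226.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Harshaw, C., Middleton, J. A. and Sävje, F. (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.

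Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* 41, 783–801.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist.* 22, 558–566.

James, G. S. (1954). Tests of linear hypotheses in univariate and multivariate analysis when the ratios of the population variances are unknown. *Biometrika* 41, 19–43.

Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. *Ann. Math. Statist.* 40, 1042–1067.

Lebowitz, J. L., Pittel, B., Ruelle, D. and Speer, E. R. (2016). Central limit theorems, Lee–Yang zeros, and graph-counting polynomials. *J. Combin. Theory A* 141, 147–183.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *J. Amer. Statist. Assoc.* 112, 1759–1769.

Mardia, K. V. (1970). Measures of multivariate skewness and kurtosis with applications. *Biometrika* 57, 519–530.

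Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in *Statist. Sci.* 5 (1990), 465–472.

Schneller, W. (1989). Edgeworth expansions for linear rank statistics. *Ann. Statist.* 17, 1103–1123.

Shi, L. and Ding, P. (2022). Berry–Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. arXiv:2209.12345.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

Welch, B. L. (1947). The generalization of "Student's" problem when several different population variances are involved. *Biometrika* 34, 28–35.
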